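# A Short Proof of the Trader's Reduction in Multi-Market Hydro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hydropower producer who sells reserve capacity must be able to follow every sequence of activations without knowing it in advance. Schindler, Rujeerapaiboon, Kuhn and Wiesemann showed that, once the end-of-day reservoir targets are fixed, the resulting multistage stochastic program has the same optimal value as a small linear program. Their proof passes through six intermediate problems and uses a disaggregation of the bids, a complementarity lemma and linear programming duality. We give a direct proof. Every hourly operating point has a twin that generates nothing, pumps at full capacity and, by spilling, moves the same net amount of water. A convex combination of the two meets any activation and leaves the reservoir levels unchanged, which gives one inequality. The other holds because linear images of polyhedra are closed. The argument also shows that memoryless affine decision rules are optimal.

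**Key words:** Hydro Scheduling; Reserve Markets; Stochastic Programming; Affine Decision Rules.

## 1. Introduction

Pumped-storage plants can change their output within minutes, which lets them sell reserve capacity alongside energy on the spot market. Reserve bids are placed a day ahead, but the system operator decides only in real time how much of them to activate. The producer must therefore bid so that every activation sequence can be served. In a cascade this requirement couples all plants and all hours, because water released now changes what each reservoir can deliver later.

Schindler et al. (2024) divide the producer's task between a *planner*, who sets daily reservoir targets, and a *trader*, who chooses hourly bids and water flows. The trader faces an infinite-dimensional stochastic program with random recourse. The main theorem of their paper (Theorem 1; we follow the numbering of the revised arXiv version) states that this program has the same optimal value as a deterministic linear program if the targets are set one day in advance. Their treatment of the planner's problem rests on this result.

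The substantial half of the theorem asks for a non-anticipative operating policy that honors the bids found by the linear program. Schindler et al. (2024) remark that a direct argument seems difficult, and they introduce a second model in which every arc of the cascade bids separately. They reduce that model to a linear program by means of conditional expectations, valid inequalities, a complementarity lemma and a case analysis. They then use duality to show that aggregate bids can be split among the arcs. Altogether, the proof comprises their Propositions 3–9, Lemma 2 and Theorem 3. We know of no other proof.

In this paper we write down the required policy in one line. Our contributions are the following.

*(i)* We prove the theorem by comparing the two problems directly. The only outside result we use is that a linear image of a polyhedron is a polyhedron.

*(ii)* We show that the trader loses nothing by choosing the flows of each hour as affine functions of the energy to be delivered in that hour.

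*(iii)* We isolate a condition on the reserve allocations that the original proof uses implicitly, in a stronger form, and we show that it cannot be weakened further.

We retain the physical idealizations of the original model, of which unlimited spillage is the essential one. Two ideas are also taken from Schindler et al. (2024): examining the extreme activation scenarios (their Propositions 4 and 5), and adjusting the spill so that the net water flows do not depend on the scenario (their Proposition 8). The step we add is to interpolate towards full pumping, with one weight for the whole cascade.

Interpolation between extreme scenarios is a familiar device in the study of affine decision rules (Ben-Tal et al. 2004). Bertsimas and Goyal (2012) use it to prove that such rules are optimal in two-stage robust problems whose uncertainty set is a simplex, and Leclère (2026) characterizes when they are exact for all right-hand sides. These results concern two stages. In our setting, fixing the net water flows decouples the hours, and each hour then needs only interpolation on an interval.

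In power systems, Warrington et al. (2013) provide reserves through affine policies, and Lorca and Sun (2017) let generators and storage units respond affinely to a system-wide aggregate of the uncertainty. Both papers impose the affine form to gain tractability. Lauinger et al. (2020) obtain an exact linear programming reformulation for a vehicle battery that offers frequency regulation. Their battery cannot dispose of surplus energy, and their analysis requires different tools.

Section 2 states the model, and Section 3 presents the reduction. Appendix A examines the condition on the reserve allocations, and Appendix B contains the proofs.

**Notation.** Inequalities between vectors hold componentwise. We write $\mathcal L^k(\mathcal G)$ for the integrable, $\mathcal G$-measurable random vectors in $\mathbb R^k$. An infeasible maximization problem has value $-\infty$. A polyhedron is the solution set of finitely many weak linear inequalities. The image of a polyhedron under a linear map is again a polyhedron, and hence closed (Rockafellar 1970, Theorem 19.3).

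## 2. Bidding Model

We consider one day with hours $t\in\mathcal T=\{1,\dots,H\}$ and fix the history observed before it begins. The probability measure $\mathbb P$ and the expectation $\mathbb E$ are conditional on this history. The $\sigma$-algebra $\mathcal F_t$ describes the information revealed during hours $1,\dots,t$.

The cascade has $R$ reservoirs, $A$ arcs and incidence matrix $\mathbf M\in\mathbb R^{R\times A}$, whose entries are $-1$ where an arc leaves a reservoir and $+1$ where it enters one. The initial levels $w^{\rm in}$, the inflows $\phi_t$ and the level bounds $\underline w_t$ and $\overline w_t$ are known at the start of the day. Entries of $\overline w_t$ may be $+\infty$. The planner's target is subject to the following restriction of Schindler et al. (2024).

**Approximation 1 (Information restriction).** *The end-of-day target $w^{\rm out}$ depends only on the history before the day, and is thus a constant under $\mathbb P$.*

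An *operating point* $x_t=(g_t,p_t,z_t)\in\mathbb R^{3A}$ lists the water that is turbined, pumped and spilled along each arc in hour $t$. A *schedule* $x=(x_t)_{t\in\mathcal T}$ is admissible if

$$
0\le g_t\le \overline g_t,\qquad 0\le p_t\le \overline p_t,\qquad 0\le z_t\qquad \forall t\in\mathcal T, \tag{1a}
$$

$$
\underline w_t\le w^{\rm in}+\sum_{\tau=1}^{t}\big[\phi_\tau+\mathbf M(g_\tau-p_\tau+z_\tau)\big]\le\overline w_t\qquad\forall t\in\mathcal T, \tag{1b}
$$

$$
w^{\rm out}\le w^{\rm in}+\sum_{\tau=1}^{H}\big[\phi_\tau+\mathbf M(g_\tau-p_\tau+z_\tau)\big], \tag{1c}
$$

where $\overline g_t,\overline p_t\in\mathbb R^A_+$ are the generator and pump capacities. Under Approximation 1, the admissible schedules form a deterministic polyhedron $\mathcal X$. Constraints (1b) and (1c) involve $x_t$ only through its *net flow* $g_t-p_t+z_t$.

The *output* of an operating point is

$$
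y_t(x_t)=\eta_t^\top g_t-\zeta_t^\top p_t,
$$

where $\eta_t,\zeta_t\in\mathbb R^A_+$ convert water into energy. We set $y(x)=(y_t(x_t))_{t\in\mathcal T}$, and we let $c_t=\zeta_t^\top\overline p_t$ be the energy consumed when all pumps run at capacity. By (1a), every admissible schedule satisfies $y_t(x_t)\ge -c_t$.

Before the day starts, the trader chooses spot bids $s\in\mathbb R^H$, reserve-up bids $u\in\mathbb R^H_+$ and reserve-down bids $v\in\mathbb R^H_+$. The $\mathcal F_1$-measurable *allocations* $\kappa^{\rm u}_t,\kappa^{\rm v}_t\in\{0,1\}$ indicate which reserve bids are accepted. The $\mathcal F_t$-measurable pair of *activations* $(\rho^{\rm u}_t,\rho^{\rm v}_t)$ has support

$$
\big\{(a,b)\in[0,\overline\rho^{\rm u}_t]\times[0,\overline\rho^{\rm v}_t]:a+b\le1\big\},\qquad\text{where }\ \overline\rho^{\rm u}_t,\overline\rho^{\rm v}_t\in(0,1].
$$

These pairs are independent across hours and independent of all other uncertainties. The energy to be delivered in hour $t$ is

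$$
e_t=s_t+\kappa^{\rm u}_t\rho^{\rm u}_tu_t-\kappa^{\rm v}_t\rho^{\rm v}_tv_t,
$$

and it lies almost surely between the deterministic bounds

$$
\underline e_t=s_t-\overline\rho^{\rm v}_tv_t\qquad\text{and}\qquad\overline e_t=s_t+\overline\rho^{\rm u}_tu_t .
$$

Given integrable spot prices $\pi^{\rm s}_t$, capacity prices $\pi^{\rm u}_t,\pi^{\rm v}_t$ and activation prices $\psi^{\rm u}_t,\psi^{\rm v}_t$, the expected revenue is

$$
f(s,u,v)=\sum_{t\in\mathcal T}\mathbb E\big[\pi^{\rm s}_ts_t+\kappa^{\rm u}_t(\pi^{\rm u}_t+\rho^{\rm u}_t\psi^{\rm u}_t)u_t+\kappa^{\rm v}_t(\pi^{\rm v}_t+\rho^{\rm v}_t\psi^{\rm v}_t)v_t\big].
$$

This is a linear function of the bids alone. With $e=(e_t)_{t\in\mathcal T}$, the trader's problem reads

$$
\begin{array}{cl}
\sup & f(s,u,v)\\
\text{s.t.} & s\in\mathbb R^H,\quad u,v\in\mathbb R^H_+,\quad x_t\in\mathcal L^{3A}(\mathcal F_t)\quad\forall t\in\mathcal T\\
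& x\in\mathcal X,\quad y(x)=e\quad\mathbb P\text{-a.s.}
\end{array}\tag{CT}
$$

It remains to say how the allocations of different hours are related. Let $\mathcal U=\{t\in\mathcal T:\mathbb P[\kappa^{\rm u}_t=1]>0\}$ be the set of hours in which a reserve-up bid can be accepted.

**Assumption 1 (Joint acceptance).** *The event $K=\{\kappa^{\rm u}_t=1\ \ \forall t\in\mathcal U\}$ has positive probability.*

Assumption 1 holds, for example, for independent allocations with arbitrary success probabilities in $[0,1]$. Schindler et al. (2024) do not state it separately, but their proof of Proposition 5 relies on the stronger property that all $H$ reserve-up bids can be accepted together. Appendix A shows that the theorem is false without it.

## 3. Reduction of the Trader's Problem

With $\overline e=(\overline e_t)_{t\in\mathcal T}$, the reduced problem of Schindler et al. (2024) is the linear program

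$$
\begin{array}{cl}
\sup & f(s,u,v)\\
\text{s.t.} & s\in\mathbb R^H,\quad u,v\in\mathbb R^H_+,\quad x\in\mathcal X\\
& y(x)=\overline e,\quad \underline e_t\ge-c_t\quad\forall t\in\mathcal T.
\end{array}\tag{CT$^{\rm r}$}
$$

It asks for one deterministic schedule that serves full up-activation in all hours, and for enough pump capacity to absorb full down-activation.

We first turn such a schedule into a policy. To each operating point $x_t=(g_t,p_t,z_t)$ we associate its *twin*

$$
x^\circ_t=\big(0,\ \ \overline p_t,\ \ z_t+g_t+\overline p_t-p_t\big).
$$

The twin stops all generators and runs all pumps at capacity. It spills the water that $x_t$ would have turbined, together with the additional water that it pumps. Thus it has the same net flow as $x_t$, but the lowest possible output $-c_t$. Along the segment between the two points, the output takes every intermediate value while the reservoir levels stay the same.

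**Proposition 1.** *Under Approximation 1, let $(s,u,v,x)$ be feasible in* (CT$^{\rm r}$)*, and define*

$$
x'_t=\lambda_tx_t+(1-\lambda_t)x^\circ_t,\qquad\lambda_t=\frac{e_t+c_t}{\overline e_t+c_t}, \tag{2}
$$

*with $\lambda_t=0$ if the denominator vanishes. Then $(s,u,v,x')$ is feasible in* (CT).

Conversely, a feasible policy must cope with scenarios arbitrarily close to the extreme ones. The extreme scenarios themselves may have probability zero, but they can be served too, because the set $y(\mathcal X)$ of attainable outputs is closed.

**Proposition 2.** *Under Approximation 1 and Assumption 1, every feasible solution of* (CT) *has the same objective value as some feasible solution of* (CT$^{\rm r}$).

Together, the two propositions give the main theorem of Schindler et al. (2024).

**Theorem 1.** *Under Approximation 1 and Assumption 1, problems* (CT) *and* (CT$^{\rm r}$) *have the same optimal value.*

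The policy (2) looks only at the current delivery $e_t$, whereas the proof of Proposition 2 makes no use of non-anticipativity. Hence neither memory nor foresight in operating the plants is of value to the trader.

**Corollary 1.** *Under the conditions of Theorem 1, the optimal value of* (CT) *does not change if each $x_t$ is required to be an affine function of $e_t$. Nor does it change if each $x_t$ may range over $\mathcal L^{3A}(\mathcal F_H)$.*

Formula (2) explains why the steps of the original proof can be omitted.

- All arcs share the weight $\lambda_t$. The bids are therefore never split among the arcs, and the arc-wise model and the duality argument are not needed.
- The constraints (1a) are convex, so it suffices to check them at the two ends of the segment. This replaces the complementarity lemma and the case analysis.
- The policy is non-anticipative by construction, so no conditional expectations of the flows are taken.

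The proof also does not use the inequality $\eta_t<\zeta_t$, the acyclicity of the cascade or the finiteness of the reservoir capacities. We stress that (2) is a certificate of feasibility. It may pump, generate and spill on the same arc, as (CT) permits, and an operator who values water beyond the target $w^{\rm out}$ would serve the same bids with less spill.

## Appendix A. Joint Acceptance of Reserve Bids

This appendix is not needed for the proof of Theorem 1. It shows that for *every* allocation distribution violating Assumption 1, there are a cascade and prices for which the two optimal values differ.

Suppose that $\mathbb P[K]=0$. Then $m=|\mathcal U|\ge1$ and $\sum_{t\in\mathcal T}\kappa^{\rm u}_t\le m-1$ almost surely. Consider one full reservoir of capacity $m-1$ that discharges into a river of unlimited capacity through a single arc with $\overline g_t=\eta_t=1$, $\overline p_t=0$ and $\zeta_t=2$. All inflows, lower bounds and targets are zero. Set $\pi^{\rm u}_t=\overline\rho^{\rm u}_t/\mathbb P[\kappa^{\rm u}_t=1]$ for $t\in\mathcal U$, and set all other prices to zero. Then $f(s,u,v)=\sum_{t\in\mathcal U}\overline\rho^{\rm u}_tu_t$.

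In (CT), choose $s=v=0$, let $u_t=1/\overline\rho^{\rm u}_t$ for $t\in\mathcal U$ and $u_t=0$ otherwise, and operate with $x_t=(e_t,0,0)$. Since $0\le e_t\le\kappa^{\rm u}_t$ almost surely, this policy respects the generator capacity and releases at most $m-1$ units of water. It is thus feasible, and it earns $m$.

In (CT$^{\rm r}$), the constraint $\underline e_t\ge-c_t=0$ forces $s_t\ge0$, so that $\overline\rho^{\rm u}_tu_t\le\overline e_t=g_t$. By (1b), every feasible solution therefore earns at most $\sum_{t\in\mathcal T}g_t\le m-1$.

## Appendix B. Proofs

**Proof of Proposition 1.** Almost surely, $-c_t\le\underline e_t\le e_t\le\overline e_t$. Hence

$$
\lambda_t\in[0,1]\qquad\text{and}\qquad e_t=\lambda_t\overline e_t+(1-\lambda_t)(-c_t),
$$

including in the case $\overline e_t=-c_t$. The points $x_t$ and $x^\circ_t$ have outputs $\overline e_t$ and $-c_t$, so $y_t(x'_t)=e_t$ by linearity.

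Both points satisfy (1a); the spill of the twin is non-negative because $z_t,g_t\ge0$ and $p_t\le\overline p_t$. Both have net flow $g_t-p_t+z_t$. Their convex combination $x'_t$ inherits these two properties. As $x$ satisfies (1b) and (1c), which involve only the net flows, we conclude that $x'\in\mathcal X$ almost surely.

Finally, $x'_t$ is an affine function of the bounded, $\mathcal F_t$-measurable variable $e_t$, so $x'_t\in\mathcal L^{3A}(\mathcal F_t)$. $\square$

**Proof of Proposition 2.** Take a feasible solution of (CT) with bids $(s,u,v)$. Set $u_t=0$ whenever $\kappa^{\rm u}_t=0$ almost surely, and set $v_t=0$ whenever $\kappa^{\rm v}_t=0$ almost surely. This preserves the objective value and, almost surely, the vector $e$. Feasibility thus gives $e\in y(\mathcal X)$ almost surely. It suffices to show that $\overline e\in y(\mathcal X)$ and that $\underline e_t\ge-c_t$ for all $t$.

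Let $\varepsilon>0$. The event $K$ and the $H$ events $\{\rho^{\rm u}_t\ge\overline\rho^{\rm u}_t-\varepsilon,\ \rho^{\rm v}_t\le\varepsilon\}$ are independent and have positive probability. So their intersection has positive probability, and on it we have, almost surely,

$$
e\in y(\mathcal X)\qquad\text{and}\qquad0\le\overline e_t-e_t\le\varepsilon(u_t+v_t)\quad\forall t\in\mathcal T.
$$

The set $y(\mathcal X)$ is a linear image of a polyhedron and is therefore closed. Letting $\varepsilon\downarrow0$ gives $\overline e\in y(\mathcal X)$.

Now fix $t$. The events $\{\kappa^{\rm v}_tv_t=v_t\}$ and $\{\rho^{\rm u}_t\le\varepsilon,\ \rho^{\rm v}_t\ge\overline\rho^{\rm v}_t-\varepsilon\}$ are likewise independent and have positive probability. On their intersection, $-c_t\le e_t\le\underline e_t+\varepsilon(u_t+v_t)$ almost surely. Letting $\varepsilon\downarrow0$ gives $\underline e_t\ge-c_t$. $\square$

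**Proof of Theorem 1.** The two problems share the objective $f$, which depends only on the bids. By Propositions 1 and 2, their feasible solutions attain the same set of objective values. $\square$

**Proof of Corollary 1.** Let $V$ and $V^{\rm r}$ be the optimal values of (CT) and (CT$^{\rm r}$). Let $V^{\rm aff}$ and $V^{\rm pi}$ be those of the affine restriction and the perfect information relaxation in the statement. Then

$$
V^{\rm r}\le V^{\rm aff}\le V\le V^{\rm pi}\le V^{\rm r}.
$$

The first inequality holds because (2) is affine in $e_t$, and the next two follow from inclusions of the feasible sets. The last holds because the proof of Proposition 2 uses the policy only through the fact that $e\in y(\mathcal X)$ almost surely. $\square$
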